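# A Short Proof of the Multiplier Rule for Nonsmooth Problems with Operator Constraints in Metric Spaces

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the necessary optimality conditions of Mordukhovich and Mou for minimizing a lower semicontinuous function on a complete metric space, subject to a continuous mapping taking values in a locally closed subset of a Banach space. The hypotheses are theirs: the distance function to the constraint set has an outer regular subdifferential whose outer limit at the reference point excludes zero. Both the topological version and, for a weak\* sequentially compact dual ball, the sequential version are obtained. The proof applies Ekeland's principle to the constraint violation plus a small, steep exponential of the cost. The slope of the exponential produces the cost multiplier, and the case analysis of the original argument reduces to whether this slope tends to infinity.

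*Keywords:* Variational analysis, optimization in metric spaces, necessary optimality conditions, strict derivates, exponential penalization

*2020 Mathematics Subject Classification:* 49J52, 49J53, 49K27, 90C48

## 1. Introduction

Many optimization problems, notably in optimal control, are posed on sets that carry a complete metric but no linear structure. A general model is

$$
\begin{cases}\text{minimize} & \varphi(w)\ \text{ over } w\in W\\ \text{subject to} & f(w)\in\Theta,\end{cases}\tag{1}
$$

where $(W,\rho)$ is a complete metric space, $\varphi\colon W\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.), $f\colon W\to X$ is a continuous mapping into a Banach space, and $\Theta\subset X$ is closed.

McAsey and Mou [9] proved a multiplier rule for (1) with $\varphi$ continuous, $\Theta$ convex, and $X^*$ strictly convex. Mordukhovich and Mou [11, Theorem 3.1] extended it to l.s.c. costs and nonconvex sets, under axioms and a nontriviality condition imposed on a subdifferential of the distance function $d_\Theta$. With the optimal value normalized to zero, their proof applies Ekeland's principle to

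$$
\sqrt{\big[(\varphi(w)+\varepsilon)^+\big]^2+d_\Theta(f(w))^2}.\tag{2}
$$

This is the customary functional in the subject; see, e.g., [3, 8] for later uses with convex constraint sets. In [11] it leads to seven steps, three sign cases, and two doubly indexed families of coefficients whose limits must be computed and kept away from the origin. We know of no other proof of the theorem in this generality.

The goal of this paper is to prove the same theorem more simply, by replacing (2) with

$$
\psi_k(w):=d_\Theta(f(w))+k^{-2}e^{k^3\varphi(w)}.\tag{3}
$$

Since (3) is a *sum*, the constraint enters with the constant weight one, and the cost enters through the derivative of a smooth increasing function of one variable. That derivative, $\mu_k=ke^{k^3\varphi(w_k)}$ at the Ekeland point $w_k$, is the only coefficient in the proof. If $\mu_k\to\infty$, the cost is stationary by itself. If $\mu_k$ is bounded along a subsequence, then eventually $\varphi(w_k)<0$ along it, so these points are *automatically infeasible*. They therefore lie exactly where the subdifferential axioms apply.

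Several ingredients have a history. Deriving multiplier rules from Ekeland's principle goes back to Ekeland [5] and Clarke [4], and reading multipliers off the derivative of a penalty is the method of McShane [10]. Morrison [12] added a nonlinear function of the cost to the constraint violation for numerical purposes. Exponentials of the constraints were used as penalties by Kort and Bertsekas [7], and exponentials combined with approximate minimization give a known proof of Gordan's theorem [2, Section 2.2]. Our final dichotomy resembles Ioffe's optimality alternative for Lipschitz costs [6, Proposition 2.3]. Finally, Proposition 2.3 below condenses the way the axioms are used in Steps 3 and 4 of the proof in [11], and we prove it in full. Our contribution is the use of (3) and the shorter argument it allows.

The paper is organized as follows. Section 2 recalls the constructions of [11] and reduces the subdifferential axioms to one inequality. Section 3 states and proves the theorem. The verification of the axioms for approximately convex sets in [11, Sections 4 and 5] is a separate matter and is not revisited.

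Throughout, $\mathbb B^*$ is the closed unit ball of $X^*$, and $0\cdot\emptyset:=\{0\}$ as in [11]. The function $d_\Theta(x):=\inf_{y\in\Theta}\|x-y\|$ is Lipschitz with constant one, so its *upper Dini derivative* satisfies

$$
d_\Theta^+(x;v):=\limsup_{t\downarrow0}\frac{d_\Theta(x+tv)-d_\Theta(x)}{t}\in\big[-\|v\|,\|v\|\big].\tag{4}
$$

We use only two outside results. One is the weak\* compactness of $\mathbb B^*$. The other is *Ekeland's principle* [5]: if $\psi\colon V\to[0,\infty]$ is l.s.c. on a complete metric space, $\psi(\bar w)<\infty$, and $\delta>0$, then some $\hat w\in V$ satisfies

$$
\psi(\hat w)+\delta\rho(\hat w,\bar w)\le\psi(\bar w)\quad\text{and}\quad \psi(w)-\psi(\hat w)\ge-\delta\rho(w,\hat w)\ \text{ for all } w\in V.
$$

## 2. Strict Derivates and Outer Subgradients

We begin with the substitute for a derivative on $W$. The space $\mathbb R\times X$ carries the maximum norm; an equivalent norm gives the same strict derivate.

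**Definition 2.1 (Approximate and strict derivates).** Let $g:=(\varphi,f)$ and $y\in\mathbb R\times X$. The following notions are applied at points where $\varphi$ is finite.

(i) For $\gamma\ge0$, we write $y\in D_\gamma g(w)$ if there are $w^i\in W$ and positive numbers $t^i\downarrow0$ such that $\rho(w^i,w)\le t^i$ and

$$
\limsup_{i\to\infty}\Big\|\frac{g(w^i)-g(w)}{t^i}-y\Big\|\le\gamma .
$$

(ii) The *strict derivate* $D_sg(\bar w)$ consists of all $y$ such that each sequence $w_k\to\bar w$ admits numbers $\gamma_k\downarrow0$ with $y\in D_{\gamma_k}g(w_k)$ for all $k$.

Now let $\Theta$ be locally closed around $\bar x\in\Theta$, and let $U:=\{x\notin\Theta\mid\|x-\bar x\|<r\}$ for some $r>0$. Points of $U$ close to $\bar x$ are then interior points of $U$. Given a set-valued mapping $\mathcal Dd_\Theta\colon U\cup\{\bar x\}\rightrightarrows X^*$, its *outer limit* $\mathcal D'd_\Theta(x)$ is the set of weak\* limits of bounded nets $x_\nu^*\in\mathcal Dd_\Theta(x_\nu)$ with $x_\nu\in U$ and $x_\nu\to x$. The outer limit *along a given net* is defined in the same way, using only subnets of that net.

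**Definition 2.2 (Outer regular subdifferentials).** The mapping $\mathcal Dd_\Theta$ is a *topological outer regular subdifferential* of $d_\Theta$ around $\bar x$ if it has the following properties.

- **(P1)** $\mathcal Dd_\Theta(x)\subset\mathbb B^*$ for all $x\in U$.
- **(P2)** $\mathcal D'd_\Theta(x)\subset\mathcal Dd_\Theta(x)$ for all $x\in U$.
- **(P3)** Each sequence in $U$ converging to $\bar x$ has a subnet along which the outer limit of $\mathcal Dd_\Theta$ is a singleton.
- **(P4)** There are a dense set $S\subset U$ and a function $\omega\colon U\times[0,1)\to[0,\infty)$, with $\omega(a,\tau)\to0$ as $(a,\tau)\to(\bar x,0^+)$, such that the following holds. For all $a,b\in S$ with $\|b-a\|<1$ there are $c\in U$ and $c^*\in\mathcal Dd_\Theta(c)$ with $\|c-a\|\le\|b-a\|$ and

$$
d_\Theta(b)-d_\Theta(a)\le\langle c^*,b-a\rangle+\|b-a\|\,\omega(a,\|b-a\|).\tag{5}
$$

The *sequential* notions are obtained by replacing nets and subnets with sequences and subsequences.

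In [11] the radius $r$ may differ from one property to another. This makes no difference below, since the properties are used only arbitrarily near $\bar x$. The next proposition is all that we need from them.

**Proposition 2.3 (Linear estimate for the distance function).** *Let $\mathcal Dd_\Theta$ be a topological outer regular subdifferential around $\bar x$, and let $x_k\to\bar x$ with $x_k\notin\Theta$. Then there is $u^*\in\mathcal D'd_\Theta(\bar x)$ such that*

$$
\liminf_{k\to\infty}d_\Theta^+(x_k;v)\le\langle u^*,v\rangle\quad\text{for all } v\in X.\tag{6}
$$

*The same holds for the sequential notions if $\mathbb B^*$ is weak\* sequentially compact.*

**Proof.** By (P3), choose a subnet of $(x_k)$ along which the outer limit is a singleton $\{u^*\}$. Then $u^*\in\mathcal D'd_\Theta(\bar x)$. Inequality (6) is trivial for $v=0$, so fix $v\ne0$, and put

$$
\omega_k:=\limsup_{(a,\tau)\to(x_k,0^+)}\omega(a,\tau).
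$$

By (P4) we have $\omega_k\to0$.

Fix $k$ so large that $x_k$ is interior to $U$ and $\omega_k<\infty$. Take $t_i\downarrow0$ realizing the upper limit $d_\Theta^+(x_k;v)$, and take $a_i,b_i\in S$ within distance $t_i^2$ of $x_k$ and $x_k+t_iv$, respectively. Then

$$
\frac{b_i-a_i}{t_i}\to v\quad\text{and}\quad\frac{d_\Theta(b_i)-d_\Theta(a_i)}{t_i}\to d_\Theta^+(x_k;v).
$$

Property (P4) gives $c_i\to x_k$ and $c_i^*\in\mathcal Dd_\Theta(c_i)$ satisfying (5) for the pair $a_i,b_i$. By (P1), a subnet of $(c_i^*)$ converges weak\* to some $x_k^*$, and $x_k^*\in\mathcal Dd_\Theta(x_k)$ by (P2). Dividing (5) by $t_i$ and passing to the limit along this subnet yields

$$
d_\Theta^+(x_k;v)\le\langle x_k^*,v\rangle+\omega_k\|v\|.\tag{7}
$$

By (P1) again, the subnet of indices $k$ chosen at the outset has a further subnet along which $x_k^*$ converges weak\*. The limit can only be $u^*$, so (7) implies (6). In the sequential case, read "subsequence" for "subnet" throughout. $\square$

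## 3. Necessary Optimality Conditions via Exponential Penalization

The following statement is Theorem 3.1 of [11], with the same hypotheses and conclusions.

**Theorem 3.1 (Multiplier rule in metric spaces).** *Let $W$ be a complete metric space, $X$ a Banach space, and $\bar w$ a local minimizer for (1). Assume that $\varphi$ is finite at $\bar w$ and l.s.c. around it, that $f$ is continuous around $\bar w$, and that $\Theta$ is locally closed around $\bar x:=f(\bar w)$. Let $\mathcal Dd_\Theta$ be a topological outer regular subdifferential of $d_\Theta$ around $\bar x$ with*

$$
0\notin\mathcal D'd_\Theta(\bar x).\tag{8}
$$

*Then there is $(\lambda,x^*)\in[0,1]\times X^*$ such that*

$$
(\lambda,x^*)\ne(0,0),\qquad x^*\in\sqrt{1-\lambda^2}\;\mathcal D'd_\Theta(\bar x),\tag{9}
$$

$$
\lambda\vartheta+\langle x^*,v\rangle\ge0\quad\text{for all }(\vartheta,v)\in D_s(\varphi,f)(\bar w).\tag{10}
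$$

*If $\mathbb B^*$ is weak\* sequentially compact, the assertion also holds with a sequential outer regular subdifferential and its sequential outer limit.*

**Proof.** Subtracting a constant, assume that $\varphi(\bar w)=0$. Let $V$ be a closed ball around $\bar w$ on which $\varphi$ is l.s.c., $f$ is continuous, and $\varphi\ge0$ at all feasible points.

*Step 1: penalization.* The function $\psi_k$ in (3), with $e^\infty:=\infty$, is nonnegative and l.s.c. on $V$, and $\psi_k(\bar w)=k^{-2}$. Ekeland's principle with $\delta=1/k$ gives $w_k\in V$ such that $\psi_k(w_k)\le k^{-2}$, $\rho(w_k,\bar w)\le1/k$, and

$$
\psi_k(w)-\psi_k(w_k)\ge-\rho(w,w_k)/k\quad\text{for all } w\in V.\tag{11}
$$

In particular, $\varphi(w_k)$ is finite and nonpositive. Put

$$
x_k:=f(w_k)\to\bar x,\qquad \mu_k:=k\,e^{k^3\varphi(w_k)}>0.
$$

*Step 2: variation.* Take any $(\vartheta,v)\in D_s(\varphi,f)(\bar w)$. Let $\gamma_k\downarrow0$ correspond to $(w_k)$ as in Definition 2.1(ii), and set $\delta_k:=\gamma_k+1/k$. Fix $k$ so large that $w_k$ is interior to $V$. By Definition 2.1(i), there are $t^i\downarrow0$ and $w^i$ such that, for all large $i$, we have $w^i\in V$, $\rho(w^i,w_k)\le t^i$, and

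$$
\varphi(w^i)\le\varphi(w_k)+t^i(\vartheta+\delta_k),\qquad\|f(w^i)-x_k-t^iv\|\le t^i\delta_k.
$$

Put $w=w^i$ in (11) and divide by $t^i$. Since $d_\Theta$ is 1-Lipschitz and the exponential is increasing,

$$
-\frac1k\le\frac{d_\Theta(x_k+t^iv)-d_\Theta(x_k)}{t^i}+\delta_k+\mu_k\,\frac{e^{k^3t^i(\vartheta+\delta_k)}-1}{k^3t^i}.
$$

The last fraction tends to $\vartheta+\delta_k$ as $i\to\infty$. As $1/k\le\delta_k$, we obtain

$$
\mu_k\vartheta+d_\Theta^+(x_k;v)\ge-(2+\mu_k)\,\delta_k\quad\text{for all large } k.\tag{12}
$$

Here $\delta_k\to0$, and neither $x_k$ nor $\mu_k$ depends on $(\vartheta,v)$.

*Step 3: passage to the limit.* If $\mu_k\to\infty$, divide (12) by $\mu_k$ and use (4) to get $\vartheta\ge0$. Then (9) and (10) hold with $(\lambda,x^*)=(1,0)$.

Otherwise, $\mu_k\to\mu\in[0,\infty)$ along a subsequence. For large $k$ in this subsequence we have $\mu_k<k$, that is, $\varphi(w_k)<0$. Hence $x_k\notin\Theta$ by the choice of $V$. Proposition 2.3, in its topological or sequential form as appropriate, applies to these $x_k$. It gives $u^*\in\mathcal D'd_\Theta(\bar x)$, independent of $(\vartheta,v)$, such that by (12)

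$$
\langle u^*,v\rangle\ge\liminf_k d_\Theta^+(x_k;v)\ge-\mu\vartheta,
$$

where the lower limit is taken along the subsequence. Since $u^*\ne0$ by (8), the pair

$$
(\lambda,x^*):=\frac{(\mu,u^*)}{\sqrt{1+\mu^2}}
$$

satisfies (9) and (10). $\square$

We close with three observations that can be read off the proof.

**Remark 3.2 (Hypotheses actually used).** The completeness of $X$ plays no role, and (8) serves only to ensure that $(\lambda,x^*)\ne(0,0)$. Moreover, $\varphi(w_k)\le\varphi(\bar w)$ and lower semicontinuity give $\varphi(w_k)\to\varphi(\bar w)$. Thus (10) remains valid for the possibly larger derivate obtained by testing, in Definition 2.1(ii), only those sequences along which the cost converges to $\varphi(\bar w)$.

**Remark 3.3 (Infeasible sequences with smaller cost).** Whenever the constructed multiplier $x^*$ is nonzero, Step 3 supplies points $w_k\to\bar w$ with $f(w_k)\notin\Theta$, $\varphi(w_k)<\varphi(\bar w)$, and $\varphi(w_k)\to\varphi(\bar w)$. Conclusions of this kind are part of the enhanced Fritz John conditions in [1] and, for continuous costs and convex constraint sets, in [8, Theorem 2.1].

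**Remark 3.4 (Differentiable distance functions).** The subdifferential axioms enter the proof of the theorem only through (6). Suppose that $d_\Theta$ is Gâteaux differentiable at each point of $U$ near $\bar x$, and let $\mathcal Dd_\Theta(x):=\{\nabla d_\Theta(x)\}$ at these points. Then (6) holds for any weak\* cluster point $u^*$ of the sequence $\nabla d_\Theta(x_k)\in\mathbb B^*$. In this case the topological version of Theorem 3.1 holds, still under (8), with no need to check (P2)–(P4).
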